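\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\V}{{\cal V}}

\title{A short proof of the sampling theorem for non-vanishing signals\\ via two Riemann sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of Dokuchaev's interpolation formula for bounded continuous signals that are band-limited to $(-\Omega,\Omega)$ with $\Omega<\pi$. The formula is obtained as the equality of two exact Riemann sums for one integral. The same proof covers continuous signals of growth $O(|t|^\alpha)$, $\alpha<1$, that are band-limited in the corresponding weighted sense.
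\end{abstract}

\noindent{\bf Key words}: sampling theorem, band-limited signals, non-vanishing signals, Poisson summation.

\section{Introduction}

A continuous signal $x\in L_2(\R)$ with spectrum in $[-\pi,\pi]$ is determined by its values at the integers through the Whittaker--Shannon--Kotelnikov formula
\[
x(t)=\sum_{k\in\ZZ}\frac{\sin(\pi(k-t))}{\pi(k-t)}\,x(k).
\]
For non-integer $t$, the coefficients here are not absolutely summable, which is an obstacle for signals that are merely bounded. Classical remedies include adding one derivative value, as in the Valiron--Tschakaloff formula (see \cite{BFHSS}), and oversampling (see, e.g., \cite{Camp}).

Dokuchaev \cite{D1} found an explicit formula with coefficients of order $1/k^2$ that recovers every bounded continuous signal band-limited to $(-\Omega,\Omega)$, $\Omega<\pi$. In \cite{D2}, he extended it to signals of growth $O(|t|^\alpha)$ with $\alpha<1/2$. Both proofs represent the spectrum of the signal as a functional on a space of Fourier transforms. They then construct an extension of $e^{i\omega t}$ beyond the band, control it by Sobolev embeddings, and calculate its Fourier coefficients.

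The aim of this paper is to prove the theorem of \cite{D1}, under its original assumptions, without these steps. We multiply the signal by a difference of two sinc functions. The product is integrable, and its Riemann sums with small enough step are equal to its integral. One such sum, over the integers, gives the interpolation series. Another, over the grid on which the two sinc functions have their zeros, has only two terms, and one of them is $x(t)$. Equating the sums proves the formula.

The ingredients are known. Deriving sampling formulae from Poisson summation is a classical method; see \cite{Boas,BFHSS}. The closest earlier work that we know is by Thakur \cite[proof of Theorem 7]{Th}. To estimate band-limited functions of bounded mean oscillation, he used a kernel of the same form as (\ref{K}) below, with a higher frequency. He obtained, by residues, the identity that corresponds to the last two equalities in (\ref{chain}). The contribution of the present paper is the observation that the coefficients of \cite{D1} come from the samples of such a kernel, and that Thakur's identity is then just a second Riemann sum. Hence a single elementary lemma does all the work, and neither a spectral representation nor an analytic continuation of the signal is needed.

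Section \ref{SecM} states the theorem, Section \ref{SecB} lists the standard facts that we use, and Section \ref{SecP} contains the proofs.

\section{The main result: the interpolation formula}\label{SecM}

\subsection*{Some notations}

Signals are functions $\R\to\C$. Integrals without limits are taken over $\R$. For $y\in L_1(\R)$, we write $\widehat y(\omega)=\int e^{-i\omega s}y(s)\,ds$; this is a continuous function of $\omega$. Band-limitedness is understood exactly as in \cite{D1}.

\begin{definition}\label{defV}
For $\Omega>0$, the class $\V(\Omega)$ consists of all $x\in L_\infty(\R)$ such that $\int x(s)y(s)\,ds=0$ whenever $y\in L_1(\R)$ and $\widehat y=0$ on $(-\Omega,\Omega)$.
\end{definition}

Fix $\Omega\in(0,\pi)$ and an even integer $N>\Omega/(\pi-\Omega)$. For $m\in\ZZ$ and $t\in[N+m,N+m+1)$, put
\[
g(t)=\frac{\pi N}{t-m}.
\]
This is the periodic function $g$ of \cite{D1}. The condition on $N$ says that $\pi N/(N+1)>\Omega$, so that
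\begin{equation}\label{g}
\Omega<g(t)\le\pi .
\end{equation}

\begin{theorem}[Dokuchaev \cite{D1}]\label{ThM}
Let $x\in\V(\Omega)$ be continuous, let $m\in\ZZ$, and let $t\in[N+m,N+m+1)$. Then
\begin{equation}\label{main}
x(t)=\sum_{k\in\ZZ}a_k(t)x(k),
\end{equation}
where the series converges absolutely, and where
\[
a_m(t)=1-\frac{g(t)}{\pi},\qquad
a_k(t)=\frac{(t-m)\sin[g(t)(k-m)]}{\pi(k-m)(k-t)},\quad k\ne m.
\]
\end{theorem}

If $t$ is an integer, the quotient for $k=t$ has the form $0/0$. As in \cite{D1}, its value is $a_k(k)=1$.

Our proof also gives the following statement, which was obtained for $\alpha<1/2$ in \cite[Theorem 2.3]{D2}.

\begin{corollary}\label{corr}
Let $\alpha\in[0,1)$, and let $x$ be a continuous signal such that $(1+|s|)^{-\alpha}x(s)$ is bounded. Assume that $\int x(s)y(s)\,ds=0$ whenever $(1+|s|)^{\alpha}y(s)$ is integrable and $\widehat y=0$ on $(-\Omega,\Omega)$. Then (\ref{main}) holds for all $t$. The series converges absolutely, and uniformly on bounded intervals.
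\end{corollary}

\section{Background: exact Riemann sums}\label{SecB}

We take two textbook facts as known; see, e.g., Chapters I and VI in \cite{Katz}.
\begin{itemize}
\item {\em Uniqueness of Fourier series.} Two continuous functions with the same period and the same Fourier coefficients are equal.
\item {\em Fourier inversion.} If $G\in L_1(\R)$, and if $K(s)=\frac{1}{2\pi}\int G(\omega)e^{i\omega s}d\omega$ is also in $L_1(\R)$, then $\widehat K=G$ almost everywhere.
\end{itemize}
The next lemma is a well-known special case of the Poisson summation formula. Its proof is included for completeness.

\begin{lemma}\label{lemmaR}
Let $d>0$. Let $f$ be continuous, with $f(s)=O(|s|^{-p})$ as $|s|\to\infty$ for some $p>1$, and let $\widehat f(\nu)=0$ for $|\nu|\ge 2\pi/d$. Then
\[
d\sum_{j\in\ZZ}f(u+jd)=\int f(s)\,ds\qquad\text{for all } u\in\R .
\]
\end{lemma}

\section{Proofs}\label{SecP}

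\subsection{Proof of Lemma \ref{lemmaR}}

The series $P(u)=d\sum_j f(u+jd)$ converges uniformly on $[0,d]$, so $P$ is continuous and $d$-periodic. Termwise integration gives its Fourier coefficients
\[
\frac1d\int_0^d P(u)e^{-2\pi i nu/d}\,du=\widehat f(2\pi n/d),\qquad n\in\ZZ .
\]
They vanish for $n\neq0$. Hence $P$ is the constant $\widehat f(0)$. $\Box$

\subsection{Proof of Theorem \ref{ThM}}

Write $g=g(t)$ and $h=\pi/g$. Then $h\ge1$ and $t=m+Nh$. Put
\[
S(s)=\frac1{2\pi}\int_{-g}^{g}e^{i\omega s}d\omega=\frac{\sin(gs)}{\pi s},\qquad
K(s)=S(s-t)-S(s-m),\qquad f=xK .
\]

{\em Values of $K$.} We have $S(0)=1/h$ and $S(jh)=0$ for integers $j\ne0$. Hence
\begin{equation}\label{grid}
K(t)=1/h,\qquad K(m)=-1/h,\qquad K(m+jh)=0\quad\text{for } j\in\ZZ\setminus\{0,N\}.
\end{equation}
Since $g(t-m)=\pi N$ and $N$ is even, $\sin[g(s-t)]=\sin[g(s-m)]$, and so
\begin{equation}\label{K}
K(s)=\frac{(t-m)\sin[g(s-m)]}{\pi(s-m)(s-t)},\qquad s\ne m,t .
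\end{equation}
By (\ref{grid}) and (\ref{K}), $K(m)=a_m(t)-1$ and $K(k)=a_k(t)$ for all integers $k\ne m$. (If $k=t$, then $h=1$ and both sides are $1$.) By (\ref{K}), the continuous functions $K$ and $f$ are $O(s^{-2})$. In particular, the series (\ref{main}) converges absolutely.

{\em Spectrum of $f$.} We have $K(s)=\frac1{2\pi}\int_{-g}^g(e^{-i\omega t}-e^{-i\omega m})e^{i\omega s}d\omega$, so Fourier inversion gives $\widehat K(\omega)=0$ for $|\omega|>g$. Let $|\nu|\ge2g$ and $y(s)=K(s)e^{-i\nu s}$. For $|\omega|<\Omega$, we have $|\omega+\nu|>g$ by (\ref{g}), and therefore $\widehat y(\omega)=\widehat K(\omega+\nu)=0$. By Definition \ref{defV},
\[
\widehat f(\nu)=\int x(s)y(s)\,ds=0,\qquad |\nu|\ge 2g=2\pi/h .
\]

{\em Two Riemann sums.} Thus Lemma \ref{lemmaR} applies to $f$ with any step $d\le h$. Taking $d=1$ and $d=h$, and using the values of $K$ found above, we obtain
\begin{equation}\label{chain}
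\sum_{k\in\ZZ}a_k(t)x(k)-x(m)=\sum_{k\in\ZZ}f(k)=\int f(s)\,ds=h\sum_{j\in\ZZ}f(m+jh)=x(t)-x(m).
\end{equation}
This is (\ref{main}). $\Box$

\subsection{Proof of Corollary \ref{corr}}

Repeat the preceding proof. Now $f(s)=O(|s|^{\alpha-2})$ with $2-\alpha>1$, which is enough for absolute convergence and for Lemma \ref{lemmaR}. The test functions $y(s)=K(s)e^{-i\nu s}$ remain admissible, because $(1+|s|)^\alpha K(s)$ is integrable. Finally, if $t$ ranges over a bounded interval, then $m$ is bounded as well. Hence $|a_k(t)x(k)|\le C|k|^{\alpha-2}$ for $|k|\ge k_0$, with $C$ and $k_0$ independent of $t$, and the convergence is uniform. $\Box$

\section*{Concluding remarks}

\begin{enumerate}
\item The proof explains the parameters of the formula. The choice of $g(t)$ places $m$ and $t$ on one grid of step $\pi/g(t)$. The parity of $N$ makes the tails of the two sinc functions cancel to first order. Inequalities (\ref{g}) make both Riemann sums exact. The auxiliary bandwidth $\Omega_1$ of \cite{D1}, which does not enter the formula, is not needed.

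\item The absolute convergence in Corollary \ref{corr} fails for $\alpha=1$. The signal $x(s)=s$ satisfies the other assumptions, since $\int sy(s)\,ds=i\,\widehat y\,'(0)=0$ for every admissible $y$. For non-integer $t$, we have $0<g<\pi$, and $|a_{m+j}(t)x(m+j)|\ge c\sin^2(gj)/j$ for some $c>0$ and all large $j$. The sum of these lower bounds is infinite, because $\sum_{j\ge1}\cos(2gj)/j$ converges.
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{Boas} Boas, R.P. (1972). Summation formulas and band-limited signals. {\em T\^ohoku Math. J.} 24, 121--125.

\bibitem{BFHSS} Butzer, P.L., Ferreira, P.J.S.G., Higgins, J.R., Schmeisser, G., Stens, R.L. (2011). The sampling theorem, Poisson's summation formula, general Parseval formula, reproducing kernel formula and the Paley--Wiener theorem for bandlimited signals -- their interconnections. {\em Applicable Analysis} 90 (3--4), 431--461.

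\bibitem{Camp} Campbell, L.L. (1968). Sampling theorem for the Fourier transform of a distribution with bounded support. {\em SIAM J. Appl. Math.} 16, 626--636.

\bibitem{D1} Dokuchaev, N. (2024). Sampling Theorem and interpolation formula for non-vanishing signals. arXiv:2405.10007.

\bibitem{D2} Dokuchaev, N. (2024). Sampling Theorem and explicit interpolation formula for non-decaying unbounded signals. arXiv:2410.03667 (revised April 2025).

\bibitem{Katz} Katznelson, Y. (2004). {\em An Introduction to Harmonic Analysis}, 3rd ed. Cambridge University Press.

\bibitem{Th} Thakur, G. (2010). Bounded mean oscillation and bandlimited interpolation in the presence of noise. arXiv:1007.5134.

\end{thebibliography}

\end{document}
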